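# Private Equilibria, Large Games, and Coin Flips: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Pai, Roth and Ullman showed that an approximate correlated equilibrium can be computed under joint differential privacy, provided payoffs are bounded and each player has little influence on the payoffs of the others. We give a short proof of their theorem that recovers their error bounds. Our mechanism consults the game only through coin flips. Its privacy and its accuracy are two instances of one lemma on random products, and no composition theorem, regret bound or noise-tolerance analysis is imported. We also reprove their computationally inefficient result for games with many actions and finitely many types. That proof uses no learning dynamics and yields the stronger conclusion of an approximate mixed Nash equilibrium.

## 1 Introduction

A mediator who recommends an equilibrium must let the advice given to one player depend on what the others have reported. Consider a service that tells owners of electric cars when to charge. Each owner reports her travel plans, and the best hour for her depends on the hours assigned to everyone else. Her neighbors' recommendations may therefore carry information about her plans.

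Kearns, Pai, Roth and Ullman [16] proved that in a large game this leakage can be made small, even against a coalition of all the other players. They simulate no-regret learning on payoffs perturbed by Laplace noise. For privacy they invoke the Laplace mechanism and the adaptive composition theorem. For accuracy they invoke external and swap regret bounds and then show that these survive the noise. That step requires rescaling the losses, controlling the event that a noisy loss leaves its range, and a tail bound for sums of Laplace variables. The later treatment [15] follows the same route, and we know of no shorter one.

At the number of rounds chosen in [16], the noise has constant scale up to logarithms. A noisy payoff is then about as informative as a single coin flip, so we use a coin flip instead. We pair it with an update rule that keeps the total weight on a player's possible deviations exactly constant. Two things remain to be shown:

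1. *Privacy:* the likelihood ratio between two reports of a player is unlikely to be small.
2. *Accuracy:* the weight of a profitable deviation is unlikely to stay small.

The likelihood ratio and the weight are both products of random factors close to 1. A single lower bound on such products settles both.

### 1.1 Overview of Model and Results

There are $n$ players, each with $k$ actions and payoffs in $[0,1]$. No player can change another's payoff by more than $\gamma$. Let $\varepsilon,\delta,\beta\in(0,1]$ and $D=\ln(e/\delta)$. We give $(\varepsilon,\delta)$-jointly differentially private mechanisms that, with probability at least $1-\beta$, return an $\alpha$-approximate equilibrium as follows.

| Equilibrium | Types per player | $\alpha$ in this paper | $\alpha$ in [16] |
|---|---|---|---|
| Coarse correlated | unrestricted | $\frac{24\gamma}{\varepsilon}\sqrt{nkD\ln\frac{nk}{\beta}}$ | $\tilde O\big(\frac{\gamma}{\varepsilon}\sqrt{nk\log\frac1\delta}\,\log\frac1\beta\big)$ |
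| Correlated | unrestricted | $\frac{24\gamma}{\varepsilon}\sqrt{nk^3D\ln\frac{nk^2}{\beta}}$ | $\tilde O\big(\frac{\gamma}{\varepsilon}\sqrt{nk^3\log\frac1\delta}\,\log\frac1\beta\big)$ |
| Mixed Nash (correlated in [16]) | at most $U$ | $O\big(\frac{\gamma}{\varepsilon}\sqrt{nD\log U}\,\log\frac{nkU}{\beta}\big)$ | $\tilde O\big(\frac{\gamma}{\varepsilon}\sqrt n\,\log^{3/2}U\,\log\frac k\beta\,\log\frac1\delta\big)$ |

The first two rows are the main theorem of [16] (Theorems 6 and 7 and Corollary 3 there). They are achieved with a number of operations polynomial in $n$, $k$ and $1/\gamma$. The third row covers their inefficient mechanism (Theorems 9 and 10 and Corollary 4), and ours is inefficient too.

The $\tilde O$ of [16] hides polylogarithmic factors, including those in $n$ and, in the first two rows, in $k$. With the usual reading that $\delta$ and $\beta$ are bounded away from 1, each of our bounds implies the one beside it. The lower bound and the incentive results of [16] are separate statements, which we do not revisit.

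### 1.2 Related Work and Discussion

**Private Equilibrium Computation.** The model, joint differential privacy, and the plan of simulating play on randomized payoffs all come from [16]. Private computation of Nash equilibria was achieved for congestion games by Rogers and Roth [19] and for aggregative games by Cummings, Kearns, Roth and Wu [4]. Both [4] and [15] leave it open for arbitrary large games. Theorem 6 gives mixed equilibria in the case of finite type spaces, with error polylogarithmic in the number of types. It says nothing about infinite type spaces.

**Learning in Games.** Our update is the Prod rule of Cesa-Bianchi, Mansour and Stoltz [3], in the weight-conserving form of Gaillard, Stoltz and van Erven [7]. The use of $\ln(1+x)\ge x-x^2$ is taken from those papers. Playing a stationary distribution goes back to Foster and Vohra [6] and Hart and Mas-Colell [12], and weights on deviations appear in [2, 21]. Goldberg and Roth [9] compute correlated equilibria from sampled payoffs, without privacy.

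**Differential Privacy.** Replacing a number by a biased bit is a form of randomized response [22], used for private bandits in [8, 18]. Lemma 2 is essentially a special case of the composition theorem of Dwork, Rothblum and Vadhan [5], whose proof also uses Azuma's inequality. In Section 4.2, the halving of a candidate set is the idea behind the median mechanism of Roth and Roughgarden [20]. Finding a badly answered query with the exponential mechanism [17] follows [10, 11].

Our contribution in Section 4.1 is to choose these ingredients so that the privacy and accuracy arguments become the same argument. In Section 4.2 it is to replace learning by a fixed point against median payoffs.

## 2 Model & Preliminaries

There are $n\ge2$ players and an action set $A$ of size $k\ge2$. Player $i$ reports a utility function $u_i:A^n\to[0,1]$ from a known set $\mathcal U_i$ of *types*. Utilities extend to independent mixed actions by expectation. Thus $u_i(j,p_{-i})$ is her payoff from action $j$ when each other player $m$ plays $p_m$. Throughout, $\gamma,\varepsilon,\delta,\beta\in(0,1]$ and $D=\ln(e/\delta)\ge1$.

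**Definition 1 (Sensitivity).** The game is *$\gamma$-sensitive* if, for all $i$ and all $v\in\mathcal U_i$, changing the action of one player other than $i$ changes $v$ by at most $\gamma$.

All games below are $\gamma$-sensitive. By averaging, the same bound holds when one other player changes her *mixed* action.

**Definition 2 (Approximate Equilibria).** For a distribution $\pi$ on $A^n$, the *gain* of player $i$ from a deviation $f:A\to A$ is
$$G_i(f)=\mathbb E_{a\sim\pi}\big[u_i(f(a_i),a_{-i})-u_i(a)\big].$$
We call $\pi$ an *$\alpha$-approximate correlated equilibrium* (CE) if $G_i(f)\le\alpha$ for all $i$ and $f$. It is an *$\alpha$-approximate coarse correlated equilibrium* (CCE) if this holds for all constant $f$. An $\alpha$-approximate CE that is a product distribution is an *$\alpha$-approximate Nash equilibrium*.

**Definition 3 (Joint Differential Privacy [16]).** A mechanism $\mathcal M$ gives one output to each player. It is *$(\varepsilon,\delta)$-jointly differentially private* if, whenever the profiles $u$ and $u'$ differ only in the report of player $i$, every event $S$ satisfies
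$$\Pr[\mathcal M(u)_{-i}\in S]\le e^\varepsilon\Pr[\mathcal M(u')_{-i}\in S]+\delta .$$

The proof of the main theorem uses two classical facts. One is that every finite Markov chain has a stationary distribution. The other is the following.

**Theorem 1 (Azuma–Hoeffding [1, 13]).** *Let $X_1,\dots,X_N\in[-c,c]$ be adapted to a filtration $(\mathcal H_s)$, and let $\mu_s=\mathbb E[X_s\mid\mathcal H_{s-1}]$. For every $L>0$, with probability at least $1-e^{-L}$,*
$$\sum_s X_s\ \ge\ \sum_s\mu_s-c\sqrt{2NL}.$$

## 3 Products of Random Factors

**Lemma 1 (Product Lemma).** *In the setting of Theorem 1, suppose $c\le1/2$. Then with probability at least $1-e^{-L}$,*
$$\ln\prod_{s=1}^N(1+X_s)\ \ge\ \sum_{s=1}^N\mu_s-c^2N-c\sqrt{2NL}.$$

*Proof.* Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the left side is at least $\sum_sX_s-c^2N$. Apply Theorem 1. ∎

The first product to which we apply the lemma is a likelihood ratio.

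**Lemma 2.** *Let $P$ and $P'$ be full-support distributions on strings of length $N$ over a finite alphabet, and put $c=\varepsilon/(2\sqrt{ND})$. Suppose that for every proper prefix $h$ and every next symbol $o$,*
$$\left|\frac{P'(o\mid h)}{P(o\mid h)}-1\right|\le c .$$
*Then $P(S)\le e^\varepsilon P'(S)+\delta$ for every set $S$ of strings.*

*Proof.* Draw $\omega=(o_1,\dots,o_N)$ from $P$ and define $X_s$ by $1+X_s=P'(o_s\mid o_{<s})/P(o_s\mid o_{<s})$. Then $|X_s|\le c\le1/2$ and $\mu_s=\sum_oP'(o\mid o_{<s})-1=0$. The product of the factors is $P'(\omega)/P(\omega)$. By Lemma 1 with $L=D$, outside a set of $P$-probability at most $\delta$,
$$\ln\frac{P'(\omega)}{P(\omega)}\ \ge\ -\frac{\varepsilon^2}{4D}-\frac{\varepsilon}{\sqrt2}\ \ge\ -\varepsilon .$$
Sum $P(\omega)\le e^\varepsilon P'(\omega)$ over the strings of $S$ outside that set. ∎

## 4 Private Equilibrium Computation

### 4.1 Games with Few Actions

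Fix a nonempty family $\mathcal F$ of deviations $f:A\to A$. For a mixed action $p$ and a vector $y\in\mathbb R^A$, write
$$r(f,p,y)=\mathbb E_{j\sim p}\big[y(f(j))-y(j)\big].$$
This is linear in $y$ and vanishes when $y$ is constant.

Positive weights $w$ on $\mathcal F$ define a Markov chain on $A$: from $j$, draw $f$ with probability proportional to $w(f)$ and move to $f(j)$. Let $p[w]$ be a stationary distribution, chosen by a fixed rule. If $j\sim p[w]$, then $f(j)$ has the same law as $j$. Hence
$$\sum_{f\in\mathcal F}w(f)\,r(f,p[w],y)=0\qquad\text{for every }y.\tag{1}$$

The parameters of the mechanism are
$$L=\ln\frac{n|\mathcal F|}{\beta},\qquad \alpha_{\mathcal F}=\frac{24\gamma\sqrt{nkDL}}{\varepsilon},\qquad T=\left\lfloor\frac{\varepsilon^2}{4\gamma^2nkD}\right\rfloor,\qquad \eta=\sqrt{L/T}.$$
Our goal is that no deviation in $\mathcal F$ gains more than $\alpha_{\mathcal F}$. If $\alpha_{\mathcal F}\ge1$, the mechanism outputs a fixed profile, which meets this goal with perfect privacy. So assume $\alpha_{\mathcal F}<1$. Since $L\ge\ln2$, we have $T=\lfloor144L/\alpha_{\mathcal F}^2\rfloor\ge121L/\alpha_{\mathcal F}^2$, and so
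$$\eta\le\alpha_{\mathcal F}/11<1/2.\tag{2}$$

> **COINFLIP**$^{\mathcal F}(u_1,\dots,u_n)$
>
> Set $w_{i,1}(f)=1$ for every player $i$ and every $f\in\mathcal F$. For $t=1,\dots,T$:
>
> 1. For all $i$, set $p_{i,t}=p[w_{i,t}]$.
> 2. For all $i$ and all $j\in A$, independently flip a coin $y_{i,t}(j)\in\{0,1\}$ that equals 1 with probability $\big(1+u_i(j,p_{-i,t})\big)/3$.
> 3. For all $i$ and $f$, set $w_{i,t+1}(f)=w_{i,t}(f)\big(1+\eta\,r(f,p_{i,t},y_{i,t})\big)$.
>
> Output $(p_{i,1},\dots,p_{i,T})$ to player $i$.

The weights stay positive because $|r(f,p_{i,t},y_{i,t})|\le1$. As in [16], the outputs describe the distribution $\pi$ that picks a common round $t$ uniformly and then draws each $a_i$ independently from $p_{i,t}$.

#### 4.1.1 Coin Flips are Jointly Differentially Private

A player's output is a function of her own coins. It is therefore enough to show that one player's report has little effect on the coins of the others.

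**Theorem 2 (Privacy of COINFLIP).** *In a $\gamma$-sensitive game, COINFLIP$^{\mathcal F}$ is $(\varepsilon,\delta)$-jointly differentially private.*

*Proof.* Let $u$ and $u'$ differ only at player $i$. List the $N=(n-1)kT$ coins of the other players round by round. Let $P$ and $P'$ be the laws of this list under $u$ and $u'$.

Consider a coin $y_{m,t}(j)$ in the list, and fix the prefix $h$ before it. The prefix determines $p_{l,t}$ for every $l\ne i$. As $p_{i,t}$ ranges over all mixed actions, the bias $(1+u_m(j,p_{-m,t}))/3$ stays in an interval $I\subseteq[1/3,2/3]$ of length at most $\gamma/3$. This interval depends only on $h$ and $u_m$.

Both $P(1\mid h)$ and $P'(1\mid h)$ are averages of such biases, so both lie in $I$. For either outcome $o$ it follows that
$$\left|\frac{P'(o\mid h)}{P(o\mid h)}-1\right|\le\frac{\gamma/3}{1/3}=\gamma\le\frac{\varepsilon}{2\sqrt{ND}},$$
where the last step is the choice of $T$. Lemma 2 applies to the list, and the list determines the outputs of all players other than $i$. ∎

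#### 4.1.2 Coin Flips Compute Approximate Equilibria

The second product is the weight of a deviation.

**Theorem 3 (Accuracy of COINFLIP).** *With probability at least $1-\beta$, the distribution $\pi$ satisfies $G_i(f)\le\alpha_{\mathcal F}$ for every player $i$ and every $f\in\mathcal F$.*

*Proof.* By (1), step 3 does not change a player's total weight. So no weight ever exceeds $|\mathcal F|\le e^L$.

Fix $i$ and $f$, and let $X_t=\eta\,r(f,p_{i,t},y_{i,t})\in[-\eta,\eta]$. Given all earlier rounds, its mean is
$$\mu_t=\tfrac\eta3\,r\big(f,\,p_{i,t},\,u_i(\cdot,p_{-i,t})\big).$$
By the definition of $\pi$, these means sum to $\frac{\eta T}{3}G_i(f)$. Since $\eta^2T=L$, Lemma 1 shows that with probability at least $1-e^{-L}$,
$$L\ \ge\ \ln w_{i,T+1}(f)\ =\ \ln\prod_t(1+X_t)\ \ge\ \frac{\eta T}{3}\,G_i(f)-L-\sqrt2\,L .$$
Rearranging and using (2) gives $G_i(f)\le3(2+\sqrt2)\eta\le11\eta\le\alpha_{\mathcal F}$. A union bound over $i$ and $f$ leaves a failure probability of at most $n|\mathcal F|e^{-L}=\beta$. ∎

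Choosing $\mathcal F$ now gives the main theorem of [16].

**Corollary 1 (Computing CCE and CE).** *For $\gamma$-sensitive games with payoffs in $[0,1]$ and arbitrary type sets, there are $(\varepsilon,\delta)$-jointly differentially private mechanisms that return, with probability at least $1-\beta$:*

1. *an $\alpha$-approximate CCE with $\alpha=24\gamma\varepsilon^{-1}\sqrt{nkD\ln(nk/\beta)}$;*
2. *an $\alpha$-approximate CE with $\alpha=24\gamma\varepsilon^{-1}k^{3/2}\sqrt{nD\ln(nk^2/\beta)}$.*

*Each uses $\mathrm{poly}(n,k,1/\gamma)$ arithmetic operations, random draws and evaluations of utilities at pure profiles.*

*Proof.* Apply Theorems 2 and 3. For part 1, let $\mathcal F$ consist of the $k$ constant maps.

For part 2, let $\mathcal F$ consist of the $k(k-1)$ maps $f_{j\to j'}$ that send $j$ to $j'\ne j$ and fix every other action. Splitting the expectation according to the value of $a_i$, every $f:A\to A$ satisfies
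$$G_i(f)=\sum_{j:\,f(j)\ne j}G_i(f_{j\to f(j)})\le k\,\alpha_{\mathcal F}.$$

There are $T\le1/\gamma^2$ rounds. For both families the chain is irreducible, so $p[w]$ is the solution of a linear system in $k$ unknowns. A coin can be flipped with exactly the required bias by drawing a fresh $a_{-i}\sim p_{-i,t}$ and then using the bias $(1+u_i(j,a_{-i}))/3$. ∎

### 4.2 Games with Bounded Type Spaces

Now suppose $|\mathcal U_i|\le U$ for all $i$, where $U\ge2$. The mechanism keeps a public set of candidate type profiles. It proposes strategies that are best responses to the median payoffs over this set. If those medians are close to the true payoffs, the proposal is an approximate equilibrium. If one of them is far off, half of the candidates can be discarded.

#### 4.2.1 Best Responses to the Median

Let $Z=\prod_i\mathcal U_i$. A *plan* $s$ specifies a mixed action $s_i(v)$ for every player $i$ and every type $v\in\mathcal U_i$. A *query* is a triple $q=(i,v,j)$ with $v\in\mathcal U_i$ and $j\in A$. Its value at a profile $z\in Z$ is
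$$q(s,z)=v\big(j,\,(s_m(z_m))_{m\ne i}\big).$$
Changing one coordinate of $z$ changes at most one of these mixed actions, so it changes $q(s,z)$ by at most $\gamma$.

For nonempty $C\subseteq Z$, let $\mathrm{med}_C(q,s)$ be the $\lceil|C|/2\rceil$-th smallest entry of the list $(q(s,z))_{z\in C}$. At most half of the entries lie strictly above it, and at most half lie strictly below it. As an order statistic of continuous functions, it is continuous in $s$.

**Theorem 4 (Kakutani [14]).** *Let $K\subset\mathbb R^d$ be nonempty, compact and convex. If a correspondence $B$ from $K$ to $K$ has a closed graph and nonempty convex values, then $s\in B(s)$ for some $s\in K$.*

**Lemma 3.** *For every nonempty $C\subseteq Z$ there is a plan $s^C$ such that each $s^C_i(v)$ is supported on actions $j$ that maximize $\mathrm{med}_C((i,v,j),s^C)$.*

*Proof.* The plans form a finite product of simplices. Let $B(s)$ be the set of plans $b$ in which each $b_i(v)$ is supported on maximizers of $j\mapsto\mathrm{med}_C((i,v,j),s)$. This is a product of nonempty faces, so it is nonempty and convex. The graph of $B$ is closed because the medians are continuous. Apply Theorem 4. ∎

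Fix one such plan for each $C$, independently of the reports.

#### 4.2.2 Halving is Jointly Differentially Private

Set
$$R=\lfloor n\log_2U\rfloor+1,\qquad \lambda=\frac{\varepsilon}{8\gamma\sqrt{RD}},\qquad \tau=\frac1\lambda\ln\frac{3nkUR}{\beta}.$$
An *option* is either the symbol $\mathsf{stop}$ or a pair $(q,\sigma)$ of a query and a sign $\sigma=\pm1$. There are at most $3nkU$ options. Their scores at a profile $z$ are
$$\mathrm{score}_C(\mathsf{stop},z)=\tau,\qquad \mathrm{score}_C((q,\sigma),z)=\sigma\cdot\big(q(s^C,z)-\mathrm{med}_C(q,s^C)\big).$$

> **HALVE**$(u_1,\dots,u_n)$
>
> Set $C=Z$. Repeat at most $R$ times, as long as $C\neq\emptyset$:
>
> 1. Draw an option $o$ with probability proportional to $\exp\big(\lambda\cdot\mathrm{score}_C(o,u)\big)$.
> 2. If $o=\mathsf{stop}$, output $s^C_i(u_i)$ to each player $i$ and halt.
> 3. Otherwise replace $C$ by $\{z\in C:\mathrm{score}_C(o,z)>0\}$.
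>
> If $\mathsf{stop}$ was never drawn, output the uniform mixed action to every player.

**Theorem 5 (Privacy of HALVE).** *In a $\gamma$-sensitive game with at most $U$ types per player, HALVE is $(\varepsilon,\delta)$-jointly differentially private.*

*Proof.* Consider the list of options drawn, padded to length $R$ with independent uniform options. A prefix of this list determines whether the loop has ended and, if it has not, the current set $C$.

Given the prefix, changing one report changes every score by at most $\gamma$. The probability of each next option therefore changes by a factor between $e^{-2\lambda\gamma}$ and $e^{2\lambda\gamma}$. With $c=\varepsilon/(2\sqrt{RD})\le1/2$ we have $2\lambda\gamma=c/2$, so this factor lies in $[1-c,1+c]$.

Thus Lemma 2 applies to the list. The outputs of the players other than $i$ are determined by the list and $u_{-i}$. ∎

#### 4.2.3 Halving Computes Approximate Nash Equilibria

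**Theorem 6 (Computing Nash Equilibria).** *Consider a $\gamma$-sensitive game with at most $U$ types per player. With probability at least $1-\beta$, the product of the mixed actions output by HALVE is an $\alpha$-approximate Nash equilibrium, and hence an $\alpha$-approximate CE and CCE, for*
$$\alpha=4\tau=\frac{32\gamma\sqrt{RD}}{\varepsilon}\ln\frac{3nkUR}{\beta}=O\!\left(\frac{\gamma\sqrt{nD\log U}}{\varepsilon}\,\log\frac{nkU}{\beta}\right).$$

*Proof.* In a given round, let $M$ be the largest score at $u$. The option $\mathsf{stop}$ ensures that $M\ge\tau$. Each option of score at most $M-\tau$ is drawn with probability at most $e^{-\lambda\tau}=\beta/(3nkUR)$. So with probability at least $1-\beta$, every option drawn has score greater than $M-\tau\ge0$. Assume this happens.

Each execution of step 3 then keeps $u$ in $C$. By the definition of the median, it also removes at least half of $C$. Since $|Z|\le U^n<2^R$, step 3 cannot be executed $R$ times, so $\mathsf{stop}$ is drawn.

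In that round $\tau>M-\tau$, so $M<2\tau$. Write $p_i=s^C_i(u_i)$ and $m_i(j)=\mathrm{med}_C((i,u_i,j),s^C)$. The query $(i,u_i,j)$, taken with both signs, gives
$$|u_i(j,p_{-i})-m_i(j)|<2\tau\qquad\text{for all }i,j.$$
By Lemma 3, every $j$ in the support of $p_i$ maximizes $m_i$. For such a $j$ and any action $j'$,
$$u_i(j',p_{-i})<m_i(j')+2\tau\le m_i(j)+2\tau<u_i(j,p_{-i})+4\tau .$$
Taking $j'=f(j)$ and averaging over $j\sim p_i$ gives $G_i(f)\le4\tau$ for every $f$. ∎

## References

1. K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 1967.
2. A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 2007.
3. N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
4. R. Cummings, M. Kearns, A. Roth and Z. S. Wu. Privacy and truthful equilibrium selection for aggregative games. WINE 2015. arXiv:1407.7740.
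5. C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS 2010.
6. D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 1997.
7. P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. COLT 2014. arXiv:1402.2044.
8. P. Gajane, T. Urvoy and E. Kaufmann. Corrupt bandits for preserving local privacy. ALT 2018. arXiv:1708.05033.
9. P. Goldberg and A. Roth. Bounds for the query complexity of approximate equilibria. EC 2014.
10. A. Gupta, M. Hardt, A. Roth and J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC 2011.
11. M. Hardt, K. Ligett and F. McSherry. A simple and practical algorithm for differentially private data release. NIPS 2012.
12. S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
13. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
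14. S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 1941.
15. M. Kearns, M. Pai, R. Rogers, A. Roth and J. Ullman. Robust mediators in large games. arXiv:1512.02698, 2015.
16. M. Kearns, M. Pai, A. Roth and J. Ullman. Private equilibrium release, large games, and no-regret learning. 2012. Theorem numbers refer to this version. Later titled *Mechanism design in large games: incentives and privacy*, ITCS 2014, arXiv:1207.4084.
17. F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.
18. W. Ren, X. Zhou, J. Liu and N. Shroff. Multi-armed bandits with local differential privacy. arXiv:2007.03121, 2020.
19. R. Rogers and A. Roth. Asymptotically truthful equilibrium selection in large congestion games. EC 2014. arXiv:1311.2625.
20. A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. STOC 2010.
21. G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. *Machine Learning*, 2005.
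22. S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 1965.
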